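\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Reals}{\mathbb R}
\newcommand{\sG}{\mathscr G}
\newcommand{\sV}{\mathcal V}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\Bayes}{\mathfrak B}
\newcommand{\Ghat}{\widehat G}
\newcommand{\What}{\widehat W}
\newcommand{\khat}{\widehat\kappa}
\newcommand{\bff}{\bm f}
\newcommand{\pat}{\mathsf p}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Poisson}{Poisson}
\DeclareMathOperator{\Normal}{Normal}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

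\title{Minimax Linear Distribution Regression for Overlapping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear distribution regression, the mean outcome of a group is the average of an unknown function $\psi$ over the group, and each of $N$ groups is seen through $M$ sampled individuals. Sparse additive models for $\psi$ have been proposed to escape the curse of dimensionality. We ask how much of this structure is needed when the groups overlap, meaning that none over-represents any region by more than a factor $\kappa$. With Gaussian errors, we determine up to logarithmic factors the minimax squared error for predicting the mean outcome of a new sampled group. Suppose $\psi$ has a fixed number of $\alpha$-H\"older components, each involving $d$ of $P\le e^N$ covariates, and $2\le\kappa\le N^{d/(2\alpha+d)}$. Then for every $M$ the rate is
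\[
\frac{\log P}{N}+\frac1M+\kappa^{\frac{d}{2\alpha+2d}}N^{-\frac{2\alpha+d}{2\alpha+2d}}
+(NM^{3/2})^{-\frac{2\alpha}{d}}+(N^2M/\kappa)^{-\frac{2\alpha}{2\alpha+d}}.
\]
For fixed $\kappa$ the third term is $O(N^{-1/2})$ in every dimension, so the curse falls on the number of individuals and not on the number of groups. We also find the rate for an arbitrary bounded $\psi$ on a table with $K$ cells. For fixed $\kappa$ and $M$ a power of $N$, consistent prediction is possible up to $K\approx NM\min(\sqrt M,N)$, far more cells than there are individuals, and no further. Methods that fit a bounded representer to the labelled groups fail once $K$ exceeds a multiple of $NM$.
\end{abstract}

\section{Introduction}

Suppose that groups $i=1,\ldots,N$ have covariate distributions $G_i$ and outcomes $Y_i=\int\psi\,dG_i+\varepsilon_i$, and that each $G_i$ is observed through a sample of $M$ individuals. This is linear distribution regression with Riesz representer $\psi$. A typical use is the prediction of regional vote shares from census microdata \citep{flaxman2015}. \citet{linero2026} argue that $\psi$ should be a sum of a few low-dimensional components, and they build this preference into a tree-based prior called DistBART. For $\alpha$-H\"older components of dimension $d$, they obtain the squared rate $N^{-2\alpha/(2\alpha+d)}+M^{-1}$ up to logarithms. The two limitations they identify are the reliance on additivity and the effect of small inner samples.

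The first term in their rate is the minimax rate of ordinary regression, which is the special case in which every $G_i$ is a point mass. Groups in applications are usually far from this case. Every region has young and old residents, and rich and poor ones, and regions differ in the proportions. Existing theory for this model does not say what the best rate is for such groups, or what role additivity then plays.

We answer both questions, and the answer ties the two limitations together. When the groups overlap, the cost of having only $N$ outcomes is at most of order $\sqrt{\kappa/N}$, with no assumption on $\psi$ beyond boundedness. The complexity of $\psi$ instead determines how many individuals must be sampled, through the two effective sample sizes $NM^{3/2}$ and $N^2M/\kappa$.

Our results, all for Gaussian errors and a new group observed through a sample, are as follows.
\begin{itemize}
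\item For an arbitrary bounded representer on $K$ cells, we find the minimax risk up to logarithms, jointly in $N$, $M$, $K$ and $2\le\kappa\le\min(K,N)$ (Theorem~\ref{thm:table}). Prediction can be consistent when almost every cell is empty.
\item We show that no method which fits a bounded representer to the labelled groups is uniformly consistent in that regime (Theorem~\ref{thm:bounded}). This includes the truncated DistBART posterior.
\item For sparse additive H\"older representers, we prove the rate displayed in the abstract under the restrictions stated there (Theorem~\ref{thm:holder}). Overlap is required only of the $d$-variate marginals. If these have densities bounded above and below, the last two terms are replaced by $(NM^2)^{-2\alpha/d}$.
\item The upper bounds are attained by a spectral method that records how often members of different groups share a leaf of a tree. It needs no estimate of $\psi$.
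\end{itemize}

\section{Background}

\subsection{Rates for Distribution Regression}

\paragraph{H\"older Representers}
Besides \citet{linero2026}, the closest work is \citet{tang2023}. They place a Gaussian process prior on $\psi$ and obtain the rate of ordinary regression when $M$ is a sufficiently large power of $N$. Neither rate improves when the groups overlap.

\paragraph{Kernel Methods}
\citet{poczos2013} analyze a kernel smoother on distributions. \citet{szabo2016} and \citet{bachoc2023} give inner sample sizes that suffice for kernel ridge regression to match its rate with fully observed $G_i$'s, under source and eigenvalue conditions. \citet{law2018} model the sampling error in the embeddings.

\paragraph{Functional Regression and Measurement Error}
If the densities of the $G_i$'s are observed, the model is a functional linear regression. Decay of the covariance spectrum is known to speed up prediction there \citep{crambes2009,cai2012}. For fixed $\kappa$, our exponent $(2\alpha+d)/(2\alpha+2d)$ is the one this theory associates with a trace-class covariance, and we do not claim it as new. \citet{yan2026} find minimax rates for discretely observed curves under spectral conditions, with loss evaluated at a fully observed curve. \citet{dang2026} allow noise in both the training and the test covariates, in a Gaussian model with dimension proportional to $N$. The terms involving $NM^{3/2}$ and $N^2M$ do not appear in these works. They come from resolutions at which there are more cells than individuals.

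\subsection{Inference over Large Alphabets}

\paragraph{Collisions}
Two distributions on $K$ symbols can be tested for equality with order $K^{2/3}$ samples by counting coincidences \citep{batu2013,chan2014}. We borrow two ideas from this literature: dividing by the observed cell count, and hiding informative light cells among uninformative heavy ones. The threshold $NM^2\asymp K$ has a known counterpart in the bipartite block model with two communities \citep{florescu2016}. Our problem has no assumption of clusters or low rank.

\paragraph{Moment Matching}
Lower bounds by moment matching and polynomial duality were developed for entropy and related functionals \citep{valiant2011,jiao2015,wu2016} and for tolerant testing \citep{canonne2022}. We adapt this method to cancel the dependence among many groups at once, which produces the term involving $N^2M$.

\section{Minimax Rates under Overlap}

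Write $f_\psi(G)=\int\psi\,dG$, and let $\Ghat_i$ be the empirical distribution of group $i$. It is convenient to count the new group among the $N\ge2$ groups.

\begin{assumption}[Model]
The distributions $G_1,\ldots,G_N$ are drawn independently from an unknown population $\sG$. Given them, $X_{i1},\ldots,X_{iM}$ are independent draws from $G_i$. We observe all of the $X_{ij}$'s. For the \emph{labelled} groups $i<N$ we also observe $Y_i=f_\psi(G_i)+\varepsilon_i$, where the $\varepsilon_i$'s are $\Normal(0,1)$ and independent of each other and of everything else.
\end{assumption}

\begin{assumption}[$\kappa$-Overlap]
Let $\bar G=\E G_1$ be the pooled distribution, which is unknown and arbitrary. Almost surely, $G_1(A)\le\kappa\,\bar G(A)$ for all measurable $A$.
\end{assumption}

The risk of a possibly randomized predictor $\widehat f$ is $\E\{\widehat f-f_\psi(G_N)\}^2$. The minimax risk $\Risk$ over a class of pairs $(\sG,\psi)$ is the infimum over predictors of the largest risk in the class. We write $L=\log(eNM)$.

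\subsection{Tables without Structure}

Categorical covariates, or the leaves of a tree, divide the individuals into $K$ cells. We first allow $\psi$ to be any bounded function of the cell, so that interactions of every order may be present.

\begin{theorem}
\label{thm:table}
Let $2\le\kappa\le\min(K,N)$, and consider all $\kappa$-overlapping populations on $K$ cells and all $\psi$ with $\|\psi\|_\infty\le1$. Put
\[
\epsilon^2=\frac1M+\min\Big\{\frac KN,\sqrt{\frac\kappa N}\Big\}
+\sqrt{\frac{K}{NM^2}}+\frac{K}{NM^{3/2}}+\sqrt{\frac{\kappa K}{N^2M}}.
\]
There are universal constants $c,C>0$ such that
$c\min\{1,L^{-9/2}\epsilon^2\}\le\Risk\le CL^2\epsilon^2$.
\end{theorem}

For example, fix $\kappa$ and let $M\asymp N^\mu$ and $K\asymp N^\nu$ with $\mu,\nu>0$. The minimax risk tends to zero if
\[
\nu<\min\{1+3\mu/2,\ 2+\mu\},
\]
and it stays bounded away from zero if the reverse strict inequality holds. The total sample has only $N^{1+\mu}$ individuals. The next result shows that bounded representers cannot go beyond that number of cells.

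\begin{theorem}
\label{thm:bounded}
Let $\widehat\psi$ be computed, possibly at random, from the labelled groups, and suppose that $\|\widehat\psi\|_\infty\le B$. If $K\ge4BNM$ is even, there are a $2$-overlapping population on $K$ cells and a $\psi$ with $\|\psi\|_\infty\le1$ for which $f_{\widehat\psi}(\Ghat_N)$ and $f_{\widehat\psi}(G_N)$ both have risk at least $1/36$.
\end{theorem}

This applies to posterior draws and posterior means under any prior satisfying the boundedness condition of \citet{linero2026}. With $M=N$ and $K\asymp N^{2.4}$, for instance, all of these have risk bounded away from zero in the worst case, while the minimax risk decays polynomially.

\subsection{Sparse Additive Representers}

Now let the covariates lie in $[0,1]^P$. Fix $\alpha>0$ and integers $d,S\ge1$. We consider the representers
\[
\psi(x)=\sum_{v=1}^S\psi_v(x_{\bm k_v}),\qquad |\bm k_v|=d,\qquad \|\psi_v\|_{C^\alpha}\le1/S,
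\]
where the index sets $\bm k_v$ are unknown. The norm is the maximum of the supremum norms of the derivatives up to order $\ell=\lceil\alpha\rceil-1$ and the $(\alpha-\ell)$-H\"older constants of those of order $\ell$. Taking $S=1$ and $d=P$ removes the additivity assumption.

\begin{theorem}
\label{thm:holder}
Let $N\ge3$, $M\ge1$ and $d\le P\le e^N$, and let $\psi$ range over the class above.
\begin{enumerate}
\item[(a)] Let $2\le\kappa\le N^{d/(2\alpha+d)}$, and consider all populations whose $d$-variate marginals are $\kappa$-overlapping. Put
\begin{align*}
\epsilon_1^2&=\frac{\log P}N+\frac1M+\kappa^{\frac d{2\alpha+2d}}N^{-\frac{2\alpha+d}{2\alpha+2d}},\\
\epsilon_2^2&=(NM^{3/2})^{-\frac{2\alpha}d}+(N^2M/\kappa)^{-\frac{2\alpha}{2\alpha+d}}.
\end{align*}
Then, for constants $c,C>0$ depending only on $(\alpha,d,S)$,
\[
c\,\{\epsilon_1^2+(\log N)^{-9}\epsilon_2^2\}\le\Risk\le C\,\{\epsilon_1^2+(\log N)^4\epsilon_2^2\}.
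\]
\item[(b)] Fix $\Gamma\ge2$, and consider all populations in which every $d$-variate marginal of every group has a density between $1/\Gamma$ and $\Gamma$. The same bounds hold with $\kappa=\Gamma^2$ and $\epsilon_2^2=(NM^2)^{-2\alpha/d}$, with constants depending also on $\Gamma$. The lower bound holds without the factor $(\log N)^{-9}$.
\end{enumerate}
\end{theorem}

\paragraph{Remark on the DistBART Rate}
At the largest value of $\kappa$, and for fixed $P$, part (a) gives $N^{-2\alpha/(2\alpha+d)}+M^{-1}$. The rate of \citet{linero2026} is therefore the right one when nothing is assumed about overlap. For fixed $\kappa$ it can be far from optimal. Take a Lipschitz $\psi$ of seven covariates with no additive structure, and $M\ge N$. The minimax risk is then of order $N^{-9/16}$, compared with $N^{-2/9}$ in ordinary regression. This is smaller even than the $N^{-1/2}$ that their bound gives when only pairwise interactions are allowed.

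\paragraph{Remark on the Four Regimes}
No term in part (a) is redundant. The term $(\log P)/N$ dominates for large enough $P$. For the others, fix $\kappa$ and take $\alpha=1$, $d=P=20$ and $M\asymp N^\mu$. Up to logarithms, the risk is
\[
\begin{cases}
M^{-1}, & \mu\le 2/17,\\
(NM^{3/2})^{-1/10}, & 2/17\le\mu\le18/13,\\
(N^2M)^{-1/11}, & 18/13\le\mu\le79/21,\\
N^{-11/21}, & \mu\ge79/21.
\end{cases}
\]

\paragraph{Remark on the Role of Additivity}
Lowering the interaction order $d$ has three effects. It reduces the inner sample size needed to make $\epsilon_2$ negligible. It improves the exponent of $N$ in the last term of $\epsilon_1^2$, though only within the interval $(1/2,1)$. Finally, it weakens the overlap assumption, which is then needed only for low-dimensional marginals.

\section{Computation of the Predictor}
\label{sec:method}

\paragraph{Exposure Matrix}
Fix a partition into $K$ cells. DistBART regresses on the vectors of leaf frequencies $(\Ghat_i(x))_{i\le N}$, and we call their span $\sV_{\rm leaf}\subset\Reals^N$. For large $K$ we replace it with a smaller space. Put
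\[
m=M/8,\qquad \rho=K/(NM),\qquad t=\max(1,1/\rho).
\]
From each group take two disjoint subsamples with independent $\Poisson(m)$ sizes. Let $U_x,U'_x\in\Reals^N$ list, group by group, how many individuals of the two subsamples fall in cell $x$. Writing $|U|$ for the sum of the entries of $U$, define
\begin{equation}
\label{eq:What}
\What=\frac1m\sum_{x=1}^K\frac{U_x\,{U'_x}^\top}{|U'_x|+t}.
\end{equation}
Apart from the offset $t$, the entry $\What_{ij}$ is roughly the share of group $j$ among those who occupy the same cell as a typical member of group $i$. Let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. For $r<N$, let $\sV_r$ be the span of the left singular vectors of $\What$ whose singular values exceed $\sigma_{r+1}(\What)$. If some group is too small to supply its subsamples, set $\sV_r=\{0\}$ instead. For $r\ge N$, set $\sV_r=\Reals^N$.

\paragraph{Prediction}
Given a space $\sV\subset\Reals^N$ with orthogonal projection $\Pi$, we predict
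\begin{equation}
\label{eq:predict}
\widehat f_{\sV}=\sum_{j<N}\Pi_{Nj}Y_j.
\end{equation}
The method works because the vector of mean outcomes lies in an ellipsoid determined by the conditional mean of $\What$ given the $G_i$'s. Overlap bounds the trace of this matrix, so the ellipsoid has few long axes. Estimating those axes is a problem about an $N\times N$ matrix, and it can be solved when no $G_i$ can be estimated.

\paragraph{Ensembles}
For Theorem~\ref{thm:holder} we use one dyadic tree for each index set and each resolution, with soft leaves when $\alpha>1$. Coarse trees contribute $\sV_{\rm leaf}$, fine trees contribute $\sV_r$, and we apply \eqref{eq:predict} to the sum of these spaces. The index sets are chosen on held-out groups. For fixed $(\alpha,d,S)$, the running time is polynomial in $N$, $M$ and $P$.

\section{Discussion}

\paragraph{Limitations}
Our bounds match only up to the stated logarithmic factors, and our tuning uses $\alpha$ and $\kappa$. The lower bounds involving $M$ in Theorems~\ref{thm:table} and~\ref{thm:holder} use the fact that the new group is sampled, and they need not hold if $G_N$ is known exactly. The results concern prediction and give no guarantee for recovering $\psi$. Lastly, the overlap constant of a full joint distribution can grow exponentially with the number of covariates, which is why we track $\kappa$ explicitly.

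\paragraph{Extensions}
Theorem~\ref{thm:bounded} shows that a Bayesian procedure attaining the rate of Theorem~\ref{thm:table} must go beyond averaging a bounded representer fitted to the labelled groups. A hierarchical model for the $G_i$'s, or a prior built from \eqref{eq:What}, are natural candidates. We do not know whether either succeeds, nor what the corresponding rates are for nonlinear functionals.

\appendix

\section{Proof of Theorem~\ref{thm:table}}

We deduce the theorem from five lemmas, which are proved afterwards. They allow a general bound $\|\psi\|_\infty\le a$, because Theorem~\ref{thm:holder} needs it. In this section $\lesssim$ hides universal constants unless we say otherwise, and $\|\cdot\|$ is the Euclidean or operator norm. Recall that $\rho=K/(NM)$.

\subsection{The Upper Bound}

Let $\bff=(f_\psi(G_i))_{i\le N}$ and $\mathcal E(\sV)=N^{-1}\E\dist^2(\bff,\sV)$. Call a random space \emph{equivariant} if it is computed from the groups' samples and from i.i.d.\ auxiliary variables attached to the groups, in a way that commutes with relabelling the groups. The spaces of Section~\ref{sec:method} and their sums are equivariant.

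\begin{lemma}
\label{lem:predict}
If $\|\psi\|_\infty\le1$ and $\sV$ is equivariant with dimension at most $r$, then $\widehat f_\sV$ has risk at most $2\mathcal E(\sV)+3r/N$.
\end{lemma}

\begin{lemma}
\label{lem:exposure}
Consider a $\kappa$-overlapping population on $K\le NM^2$ cells, and let $\|\psi\|_\infty\le a$. Then $\mathcal E(\sV_{\rm leaf})\le a^2/M$, and for every integer $r\ge1$,
\[
\mathcal E(\sV_r)\lesssim a^2\Big\{\frac{(1+\rho)\kappa}r
+L^2\Big(\frac1M+\sqrt{\frac\rho M}+\frac\rho{\sqrt M}\Big)\Big\}.
\]
If also $\max_xG_1(x)\le\Gamma/K$ almost surely, then the factor $1+\rho$ and the term $\rho/\sqrt M$ can be removed, with a constant depending on $\Gamma$.
\end{lemma}

If $K>NM^2$, then $\epsilon\ge1$ and the predictor $0$ suffices. Otherwise, $\sV_{\rm leaf}$ gives risk $\lesssim1/M+K/N$, and $\sV_r$ with $r=\lceil\sqrt{N\kappa(1+\rho)}\rceil$ gives risk
\[
\lesssim\sqrt{\frac\kappa N}+\sqrt{\frac{\kappa\rho}N}+L^2\Big(\frac1M+\sqrt{\frac\rho M}+\frac\rho{\sqrt M}\Big).
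\]
The smaller of the two is $\lesssim L^2\epsilon^2$.

\subsection{The Lower Bound}

For fixed $M$, let $\Bayes(N,K,\kappa,a)$ be the supremum of the Bayes risk over priors on pairs $(\sG,\psi)$ with $K$ cells, $\kappa$-overlap and $\|\psi\|_\infty\le a$. It is a lower bound for the minimax risk, and it is nondecreasing in $K$, $\kappa$ and $a$.

\begin{lemma}
\label{lem:balanced}
For every integer $h\ge1$,
\[
\Bayes(N,2h,2,a)\gtrsim\frac{a^2}M+\min\Big\{\frac{a^2}h,\frac hN\Big\}
+a^2\min\Big\{1,\sqrt{\frac h{NM^2}}\Big\}.
\]
This remains true if every cell probability is required to lie between $1/(3h)$ and $2/(3h)$.
\end{lemma}

\begin{lemma}
\label{lem:masked}
If $M\ge L$, then for all integers $h\ge NM$ and $T\ge1$,
\[
\Bayes(N,10h,2,a)\gtrsim a^2\min\Big\{1,\frac h{NM^{3/2}}\Big\}
+\min\Big\{a^2,\frac TN,\frac{a^2h}{NMTL^9}\Big\}.
\]
\end{lemma}

\begin{lemma}
\label{lem:blocks}
For every integer $1\le k\le N$, we have $\Bayes(N,kK,2k,a)\ge\frac12\Bayes(N',K,2,a)$, where $N'=\lfloor2N/k\rfloor+1\le3N/k$.
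\end{lemma}

Let $2\le\kappa\le N$ and $k=\lfloor\kappa/2\rfloor$. Lemmas~\ref{lem:balanced} and~\ref{lem:blocks} give
\begin{equation}
\label{eq:lbA}
\Bayes(N,2kh,\kappa,a)\gtrsim\min\{a^2/h,\ kh/N\}.
\end{equation}
If $\rho\ge60$ and $M\ge2L$, then $h=\lfloor K/(10k)\rfloor$ satisfies $h\ge N'M$ and $h/(N'M)\gtrsim\rho$. Also $\log(eN'M)\le2L\le M$. Lemmas~\ref{lem:masked} and~\ref{lem:blocks} therefore give, for every integer $T\ge1$,
\begin{equation}
\label{eq:lbB}
\Bayes(N,K,\kappa,a)\gtrsim\min\Big\{a^2,\frac{T\kappa}N,\frac{a^2\rho}{TL^9}\Big\}.
\end{equation}

Now take $a=1$ and call the five terms of $\epsilon^2$, in order, $e_1,\ldots,e_5$. Lemma~\ref{lem:balanced} with $h=\lfloor K/2\rfloor$ gives $\Risk\gtrsim e_1+\min(1,e_3)$. Inequality \eqref{eq:lbA} with $h=\lfloor\min\{K/(2k),\sqrt{N/k}\}\rfloor$ gives $\Risk\gtrsim e_2$. There are three cases for the remaining terms.
\begin{itemize}
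\item If $\rho\le60L^9$, then $e_4=\sqrt\rho\,e_3$ and $e_5\le\max(1,\sqrt\rho)\,e_2$, so $e_4+e_5\lesssim L^{9/2}(e_2+e_3)$.
\item If $M<2L$, then $e_4\le\sqrt{2L}\,e_3^2$ and $e_5\le\sqrt{2L}\,e_3$.
\item Otherwise, Lemma~\ref{lem:masked} with $h=\lfloor K/10\rfloor$ gives $\Risk\gtrsim\min(1,e_4)$. Inequality \eqref{eq:lbB} with $T=\lceil\sqrt{\rho N/(\kappa L^9)}\rceil$ gives $\Risk\gtrsim\min(1,L^{-9/2}e_5)$.
\end{itemize}
In each case $\Risk\gtrsim\min(1,L^{-9/2}\epsilon^2)$.

\subsection{Proof of Lemma~\ref{lem:predict}}

We use a leave-one-out argument in the manner of \citet{forster2002}. Generate $Y_N$ as well, and put $\widehat f_i=\sum_{j\ne i}\Pi_{ij}Y_j$. By exchangeability, the risk equals $N^{-1}\sum_i\E(\widehat f_i-\bff_i)^2$. We have
\[
\widehat f_i-\bff_i=(\Pi\bff-\bff)_i-\Pi_{ii}\bff_i+\sum_{j\ne i}\Pi_{ij}\varepsilon_j.
\]
The errors are independent of $(\Pi,\bff)$, and $\sum_i\Pi_{ii}^2\le\sum_{i,j}\Pi_{ij}^2\le r$. Squaring and summing proves the lemma.

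\subsection{Proof of Lemma~\ref{lem:exposure}}

The space $\sV_{\rm leaf}$ contains $(f_\psi(\Ghat_i))_{i\le N}$, which gives the first claim. For the second we may assume $r<N$. We will use twice the elementary bound
\begin{equation}
\label{eq:elem}
\min(1,Ne^{-y})\le L/y\qquad(y>0).
\end{equation}
By a Chernoff bound, some group is too small with probability at most $Ne^{-M/2}$. This event contributes at most $2a^2L/M$ to $\mathcal E(\sV_r)$. We may therefore proceed as though each group had an unlimited sample.

Condition on $G_1,\ldots,G_N$ until the last step. Put $b_x=m\sum_iG_i(x)$, discard cells with $b_x=0$, and let $\pi_x$ be the probability vector with entries $mG_i(x)/b_x$. The vectors $U_x$ and $U'_x$, over all $x$, are independent. Each has independent Poisson entries and mean $b_x\pi_x$. Note that $\sum_xb_x\diag(\pi_x)=mI$. Define
\[
\khat_i=\sum_xG_i(x)\|\pi_x\|^2,\qquad\khat=\sum_i\khat_i,\qquad\khat_{\max}=\max_i\khat_i.
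\]

\paragraph{Moments within a Cell}
Let $H_x=U'_x/(|U'_x|+t)$. With $k\sim\Poisson(b_x)$, put $p_x=\E\{k/(k+t)\}$ and $q_x=\E\{k/(k+t)^2\}$. The identity $\E\,k\phi(k)=b_x\E\phi(k+1)$ gives
\begin{equation}
\label{eq:pq}
\frac{b_x}{b_x+1+t}\le p_x\le\min(1,b_x),\qquad q_x\le\frac{p_x}{\max(t,b_x)}.
\end{equation}
The first inequality uses Jensen's inequality. The bound $b_xq_x\le p_x$ uses $k(k-1)/(k-1+t)^2\le k/(k+t)$ for $k\ge2$, which holds because $t\ge1$. Set $\beta=1$ in general, and $\beta=\min(1,\Gamma/\rho)$ under the additional hypothesis of the lemma. In both cases $p_x\le\beta$.

Given $|U'_x|=k$, the vector $U'_x$ is multinomial. Hence $\E H_x=p_x\pi_x$ and
\[
\Cov(H_x)=q_x\{\diag(\pi_x)-\pi_x\pi_x^\top\}+\Var\Big(\frac k{k+t}\Big)\pi_x\pi_x^\top.
\]
The Poisson Poincar\'e inequality, $\Var\phi(k)\le b_x\E\{\phi(k+1)-\phi(k)\}^2$, bounds the last variance by $b_x\E(k+1+t)^{-2}=q_x$. Thus
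\begin{equation}
\label{eq:cov}
\Cov(H_x)\preceq q_x\diag(\pi_x).
\end{equation}

\paragraph{Control of the Signal}
The mean of $\What$ is $W=m^{-1}\sum_xb_xp_x\pi_x\pi_x^\top$. It is positive semidefinite, and $\tr W\le\beta\khat$. Since $\bff=m^{-1}\sum_x\psi(x)b_x\pi_x$, the Cauchy--Schwarz inequality and \eqref{eq:pq} give, for every vector $v$,
\[
(v^\top\bff)^2\le\frac{a^2}m\sum_x\frac{b_x}{p_x}\;v^\top Wv\le\Theta\,v^\top Wv,
\qquad\Theta=17a^2(1+\rho)N.
\]
Here we used $\sum_xb_x=mN$ and $K(1+t)/m\le16N\max(1,\rho)$. Now take
\[
\lambda=\frac{\beta\khat}r+\sqrt{\frac{\beta\khat_{\max}}m}+\sqrt{\frac{\beta L}{mt}}+\frac{L^2}m,
\qquad v=(W+\lambda I)^{-1}\bff.
\]
Then $v^\top\bff=v^\top Wv+\lambda\|v\|^2\ge v^\top Wv$, so the preceding inequality yields
\begin{equation}
\label{eq:energy}
v^\top Wv+\lambda\|v\|^2\le\Theta.
\end{equation}
Because $\bff=\What v+\lambda v-(\What-W)v$, we have
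\begin{equation}
\label{eq:dist}
\dist(\bff,\sV_r)\le\{\sigma_{r+1}(\What)+\lambda\}\|v\|+\|(\What-W)v\|.
\end{equation}

\paragraph{Control of the Noise}
Let a tilde denote centering. Then $\What-W=Z_1+Z_2+Z_3$, where
\[
Z_1=\frac1m\sum_xp_x\widetilde U_x\pi_x^\top,\qquad
Z_2=\frac1m\sum_xb_x\pi_x\widetilde H_x^\top,\qquad
Z_3=\frac1m\sum_x\widetilde U_x\widetilde H_x^\top.
\]
Each is a sum of independent centered matrices. From $\Cov(U_x)=b_x\diag(\pi_x)$, \eqref{eq:pq} and \eqref{eq:cov},
\begin{equation}
\label{eq:second}
\begin{gathered}
\E Z_1^\top Z_1\preceq\frac Wm,\qquad
\E Z_2^\top Z_2\preceq\frac\beta m\diag(\khat_1,\ldots,\khat_N),\\
\E Z_3^\top Z_3\preceq\frac{\beta I}{mt},\qquad
\E Z_3Z_3^\top\preceq\frac{\beta I}{mt}.
\end{gathered}
\end{equation}
The vector $v$ is not random given the $G_i$'s. Therefore, by \eqref{eq:energy},
\begin{equation}
\label{eq:noisev}
\E\|(\What-W)v\|^2\lesssim\lambda\,v^\top Wv+\lambda^2\|v\|^2\le\lambda\Theta.
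\end{equation}

\paragraph{Control of the Singular Value}
We use Theorem~I of \citet{tropp2016}. It implies that a sum $Z=\sum_xS_x$ of independent centered $N\times N$ matrices, with $N\ge2$, satisfies
\[
\E\|Z\|^2\lesssim\log N\,\max\{\|\E Z^\top Z\|,\|\E ZZ^\top\|\}+(\log N)^2\,\E\max_x\|S_x\|^2.
\]
To bound the maximum for $Z_3$, let $u=2+\log K\lesssim L$ and write $[V]_u=(\E\|V\|^u)^{1/u}$. Given $|U_x|=k$, the vector $U_x$ is a sum of $k$ independent unit vectors. The bounded differences inequality then gives $[U_x-k\pi_x]_u\lesssim\sqrt{uk}$ conditionally on $k$. Bernstein's inequality gives $[k-b_x]_u\lesssim\sqrt{ub_x}+u$. Together these show that $[\widetilde U_x]_u\lesssim\sqrt{ub_x}+u$. Next, $\|H_x\|\le1$ and
\[
H_x-\frac{b_x\pi_x}{b_x+t}=\frac{\widetilde U'_x+(b_x-|U'_x|)H_x}{b_x+t},
\]
so $[\widetilde H_x]_u\lesssim\min\{1,(\sqrt{ub_x}+u)/b_x\}$. Treating $b_x\le u$ and $b_x>u$ separately, and using independence, we obtain $[\widetilde U_x\widetilde H_x^\top]_u\lesssim u$. Hence $\E\max_x\|\widetilde U_x\widetilde H_x^\top\|^2\lesssim K^{2/u}u^2\lesssim L^2$, and
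\[
\E\|Z_3\|^2\lesssim\frac{\beta L}{mt}+\frac{L^4}{m^2}\le\lambda^2.
\]
The sum of the $r$ largest singular values is a norm, so
\[
\sigma_{r+1}(\What)\le\frac{\tr W}r+\frac{\|Z_1\|_F+\|Z_2\|_F}{\sqrt r}+\|Z_3\|.
\]
Taking traces in \eqref{eq:second} bounds both $\E\|Z_1\|_F^2$ and $\E\|Z_2\|_F^2$ by $\beta\khat/m\le r\lambda^2$. We conclude that $\E\sigma_{r+1}^2(\What)\lesssim\lambda^2$. With \eqref{eq:energy}, \eqref{eq:dist} and \eqref{eq:noisev}, this gives $\E\dist^2(\bff,\sV_r)\lesssim\lambda\Theta$, conditionally on the $G_i$'s.

\paragraph{Averaging over the Groups}
Call a cell deficient if $\sum_iG_i(x)<N\bar G(x)/2$. The variables $G_i(x)/\{\kappa\bar G(x)\}$ lie in $[0,1]$, so a Chernoff bound shows that each cell is deficient with probability at most $e^{-N/(8\kappa)}$. Let $\chi$ be the sum of $G_i(x)$ over all groups and all deficient cells. Then $\E\chi\le Ne^{-N/(8\kappa)}\le8\kappa$.

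In every other cell, $\|\pi_x\|^2\le\max_i\pi_{xi}\le2\kappa/N$. Thus $\khat\le2\kappa+\chi$ and $\khat_{\max}\le2\kappa/N+\min(1,\chi)$. Using \eqref{eq:elem}, we get $\E\khat\lesssim\kappa$ and $\E\khat_{\max}\lesssim\kappa L/N$. Since $\sqrt{\beta\kappa L/(Nm)}\le\beta\kappa/r+L/m$, it follows that
\[
\mathcal E(\sV_r)\lesssim a^2(1+\rho)\Big\{\frac{\beta\kappa}r+\sqrt{\frac{\beta L\min(1,\rho)}M}+\frac{L^2}M\Big\}.
\]
Taking $\beta=1$ gives the general bound. For $\beta=\min(1,\Gamma/\rho)$, with constants depending on $\Gamma$, we have $(1+\rho)\beta\lesssim1$ and $(1+\rho)\sqrt{\beta\min(1,\rho)}\lesssim\sqrt\rho$. Also $\rho/M\le\sqrt{\rho/M}$, because $K\le NM^2$. This gives the last claim.

\subsection{Proof of Lemma~\ref{lem:balanced}}
\label{sec:balanced}

All of our constructions on tables arrange the cells in pairs $\{(x,1),(x,-1)\}$ and take
\begin{equation}
\label{eq:pairs}
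G(x,y)=\omega_x\frac{1+y\xi_x}2,\qquad\psi(x,y)=y\theta_x,\qquad f_\psi(G)=\sum_x\omega_x\theta_x\xi_x.
\end{equation}
The probability vector $\omega$ is shared by all groups, while $\xi_x\in[-1/3,1/3]$ varies between groups. Such a population is $2$-overlapping. In this proof there are $h$ pairs and $\omega_x=1/h$, so the cell probabilities lie in the required range.

We use the two-point bound \citep[Chapter~2]{tsybakov2009}. Suppose a target equals $\pm\eta$ with equal probabilities, and the two laws of the data are at total variation distance at most $1/2$. Then every estimate has mean squared error at least $\eta^2/4$. We also use the fact that revealing extra information cannot increase a Bayes risk.

\paragraph{The First Term}
Let $\theta_x=a$ and $\xi_x=z/(3\sqrt M)$ for all $x$, where each group has its own uniform sign $z$. Only the new sample depends on $z_N$. Its two possible laws have Kullback--Leibler divergence at most $1/3$. By Pinsker's inequality, the risk is $\gtrsim a^2/M$.

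\paragraph{The Second Term}
In each group let the $\xi_x$'s be independent and uniform on $\{\pm1/3\}$. Give the $\theta_x$'s independent uniform priors on $\{\pm a'\}$, where $a'=\min(a,h/\sqrt N)$, and reveal all of the $G_i$'s. The posterior mean $\widehat\theta$ does not depend on $G_N$, so the Bayes risk is $(9h^2)^{-1}\sum_x\E(\widehat\theta_x-\theta_x)^2$. Changing the sign of one $\theta_x$ changes the law of the outcomes by a divergence of at most $2Na'^2/(9h^2)\le2/9$. Each summand is therefore at least $a'^2/4$, and the risk is $\gtrsim a'^2/h$.

\paragraph{The Third Term}
Under the prior, let the $\sigma_x$'s be independent uniform signs. Put $\theta_x=a\sigma_x$ and $\xi_x=\delta z\sigma_x$, where each group again has its own uniform sign $z$. Then $f_\psi(G)=a\delta z$. Reveal $z_1,\ldots,z_{N-1}$, after which the outcomes carry no information. Multiply each labelled individual's $y$ by the sign of that individual's group.

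Condition on which pair each individual falls in. Suppose that pair $x$ contains $k_x$ labelled individuals and $l_x$ new ones. Let $P_\pm$ and $Q_\pm$ be the laws of $k_x$ and $l_x$ independent signs with mean $\pm\delta$. Given $z_N=\pm1$, the pairs are independent, and pair $x$ has law
\[
R_\pm=\tfrac12(P_+\otimes Q_\pm+P_-\otimes Q_\mp).
\]
Write $d_H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ and $\Delta(P,Q)=\sum(P-Q)^2/(P+Q)$, so that $d_H^2\le\Delta\le2d_H^2$. Both $R_+-R_-$ and $R_++R_-$ factorize, which gives
\[
\Delta(R_+,R_-)=\tfrac12\Delta(P_+,P_-)\,\Delta(Q_+,Q_-)\le8k_xl_x\delta^4.
\]
Here we used that $d_H^2$ is subadditive over products and is at most $2\delta^2$ for a single sign. Since $\E\sum_xk_xl_x\le NM^2/h$, the two laws of the data satisfy $d_H^2\le8NM^2\delta^4/h$. Take $\delta=\frac13\min\{1,h/(NM^2)\}^{1/4}$. The total variation distance is then at most $d_H\le1/3$, and the risk is $\gtrsim a^2\delta^2$.

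\subsection{Proof of Lemma~\ref{lem:masked}}

Put $n=NM$. If $n<500$, Lemma~\ref{lem:balanced} already gives a bound of order $a^2$, so assume $n\ge500$. We place the signal on many light pairs and add \emph{masks}, which are heavier pairs on which $\psi$ vanishes. For the first term, the masks drown the signal in noise. For the second, they cancel it.

\paragraph{The Prior}
Fix $w\in(0,1]$ and put $b_0=wn/h\le1$. The population will be uniform on $T$ distributions, which we call types. Draw $z$ uniformly from $\{\pm1\}^T$. Each pair has a mark $(b,\zeta)$, with $b>0$ and $\zeta\in\{-1,0,1\}^T$. Given $z$, generate independently:
\begin{itemize}
\item a $\Poisson(h)$ number of signal pairs, each with mark $(b_0,\sigma z)$ for its own uniform sign $\sigma$;
\item a Poisson process of masks, with an intensity that may depend on $z$, is supported on $b\le1$, and has total mass at most $n$;
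\item one ballast pair, with mark $(8n,0)$.
\end{itemize}
By Chebyshev's inequality, with probability at least $1-5/n\ge0.99$ there are between $h/2$ and $2h$ signal pairs and at most $2n$ masks. Outside this event, let $(\sG,\psi)$ be any fixed admissible choice.

On the event, give the signal pairs and masks distinct, uniformly random labels in $\{1,\ldots,4h\}$, and give the ballast the label $4h+1$. This uses at most $10h$ cells. Type $u$ is the distribution \eqref{eq:pairs} with $\omega_x\propto b_x$ and $\xi_x=\zeta_{xu}/3$. The $b_x$'s sum to at most $12n$, so the signal pairs have total probability $\phi\ge w/24$. Put $\theta_x=\sigma_xaw/(24\phi)$ on signal pairs and $\theta_x=0$ elsewhere. Then $\|\psi\|_\infty\le a$, and a group of type $u$ has mean outcome exactly $\eta z_u$, where $\eta=aw/72$.

\paragraph{Reduction to Patterns}
Let $u_1,\ldots,u_N$ be the types of the groups. For a pair with mark $(b,\zeta)$, draw a $\Poisson(b)$ number of individuals. Give each a uniform group $i$ and a sign $y$ with mean $\zeta_{u_i}/3$. The \emph{pattern} of the pair is the resulting list $\pat=((i_1,y_1),\ldots,(i_k,y_k))$. It has probability
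\begin{equation}
\label{eq:pattern}
\nu(\pat)\,e^{-b}b^k\prod_{l=1}^k\big(1+y_l\zeta_{u_{i_l}}/3\big),
\qquad\nu(\pat)=\frac1{k!\,(2N)^k}.
\end{equation}
Define an ideal experiment with three observations: the types, the outcomes $\eta z_{u_i}+\varepsilon_i$ for $i<N$, and the number of non-ballast pairs showing each nonempty pattern. Given $z$ and the types, these numbers are independent Poisson variables. Call their means $\Lambda_z(\pat)$.

The real data can be simulated from the ideal experiment. Assign random distinct labels to the patterns, generate the ballast, put each group's individuals in random order, and keep the first $M$. Each group has a Poisson number of individuals with mean at least $8M$. Given that number, they are independent draws from the group's type. Some group has fewer than $M$ individuals with probability at most $Ne^{-4M}\le0.01$, because $M\ge L$.

The simulated and real data, together with their targets, can thus be coupled to agree with probability at least $0.98$. Suppose that every guess of $z_{u_N}$ in the ideal experiment errs with probability at least $0.4$. Then every real predictor has the wrong sign with probability at least $0.38$, and the Bayes risk is $\gtrsim a^2w^2$. It remains to choose masks for which this supposition holds.

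\paragraph{Masks that Add Noise}
The first term of the lemma does not involve $T$, so we may take $T=100N$. Let the mask intensity be a point mass of size $n$ at $(1,0)$. With probability at least $0.99$, no labelled group has type $u_N$. On this event, reveal every coordinate of $z$ except $z_{u_N}$. Only the patterns depend on the remaining sign, and we write $\Lambda_\pm$ for their two intensities.

The masks contribute $ne^{-1}\nu(\pat)$ to both. For a pattern of length $k$, the signal pairs contribute at most $h\nu(\pat)(4b_0/3)^k$. Because $\sigma$ is uniform, their contribution depends on $z_{u_N}$ only if $k\ge2$ and the pattern contains group $N$. For each $k$, such patterns have total $\nu$-mass at most $1/\{(k-1)!\,N\}$. The squared Hellinger distance between the two Poisson laws is therefore at most
\[
\sum_\pat\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2
\le\frac{eh^2}{nN}\sum_{k\ge2}\frac{(4b_0/3)^{2k}}{(k-1)!}
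\lesssim\frac{h^2b_0^4}{nN}=\frac{w^4N^2M^3}{h^2}.
\]
Take $w^2=c\min\{1,h/(NM^{3/2})\}$ with $c$ small enough that the total variation distance is at most $0.1$. Every guess then errs with probability at least $0.4$, which proves the first term.

\paragraph{Masks that Cancel the Signal}
Now let $T$ be arbitrary, and put
\[
D=\lceil2L\rceil,\qquad w^2=\min\Big\{1,\frac T{a^2N},\frac h{2000\,nTD^9}\Big\}.
\]
For $|\tau|\le1$, let $Q_{\tau z}$ be the law on $\{\pm1\}^T$ with independent coordinates of means $\tau z_u$. For a pattern of length $k$ and $|g|\le b$, define
\[
F_\pat(b,g)=b^k\,\E_{\zeta\sim Q_{(g/b)z}}\prod_{l=1}^k\big(1+y_l\zeta_{u_{i_l}}/3\big).
\]
The product involves at most $k$ coordinates of $\zeta$. Hence $F_\pat$ is a polynomial in $(b,g)$ of degree $k$, and $F_\pat(b,0)$ does not depend on $z$. For $|g|\le b$ it is nonnegative, and the sum of $\nu F_\pat$ over patterns of length $k$ is $b^k/k!$. By \eqref{eq:pattern}, the signal pairs contribute
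\[
he^{-b_0}\nu(\pat)\{F_\pat(b_0,0)+\Phi F_\pat\}
\]
to $\Lambda_z(\pat)$, where $\Phi F=\frac12\{F(b_0,b_0)+F(b_0,-b_0)\}-F(b_0,0)$. Our aim is to cancel the term $\Phi F_\pat$.

Put $\gamma=(128D^5T)^{-1/2}$ and $\mathcal Q=[(4D^2)^{-1},1]\times[-\gamma,\gamma]$. Our choice of $w$ and the bound $h\ge n$ imply $b_0\le\gamma$. Markov's polynomial inequality \citep[Chapter~4]{devore1993} states that $\sup_I|p'|\le(2D^2/|I|)\sup_I|p|$ for a polynomial $p$ of degree at most $D$ on an interval $I$. Apply it twice in $g$, together with Taylor's theorem, and then once in $b$. For every $F$ of degree at most $D$, this gives
\[
|\Phi F|\le\frac{b_0^2D^4}{2\gamma^2}\sup_{[0,1]\times[-\gamma,\gamma]}|F|
\le\frac{b_0^2D^4}{\gamma^2}\sup_{\mathcal Q}|F|.
\]
By the Hahn--Banach and Riesz representation theorems, there is a signed measure $\mu$ on $\mathcal Q$ such that $\int F\,d\mu=\Phi F$ for all such $F$, and $|\mu|(\mathcal Q)\le128b_0^2D^9T$. It depends on neither $z$ nor the types. Let $d\mu'=he^{b-b_0}\,d\mu$. Since $hb_0^2=w^2n^2/h$, both $h|\mu|(\mathcal Q)$ and $|\mu'|(\mathcal Q)$ are at most $n/4$.

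We would like to use $-\mu'(db,dg)\,Q_{(g/b)z}(d\zeta)$ as the mask intensity, but it is not a positive measure. We repair this by adding a measure that does not depend on $z$. Let $R_\tau=dQ_{\tau z}/dQ_0$. Take the mask intensity to be the $(b,\zeta)$-marginal of
\[
\Big[e\,|\mu'|(db,dg)-\min\{e,R_{g/b}(\zeta)\}\,\mu'(db,dg)\Big]Q_0(d\zeta).
\]
This measure is nonnegative, and its mass is at most $(e+1)n/4\le n$.

Truncating $R_\tau$ at $e$ has little effect. On $\mathcal Q$, the ratio $\tau=g/b$ satisfies $T\tau^2\le1/(8D)$. We have $\log R_\tau\le\tau z^\top\zeta$, and the right side has mean $T\tau^2\le1/2$ under $Q_{\tau z}$. Hoeffding's inequality gives
\[
\int(R_\tau-e)_+\,dQ_0\le Q_{\tau z}(R_\tau>e)\le e^{-1/(8T\tau^2)}\le e^{-D}.
\]
Adding the contributions of the signal pairs and the masks, we obtain
\[
\Lambda_z(\pat)=\Lambda_*(\pat)+he^{-b_0}\nu(\pat)\Big\{\Phi F_\pat-\int F_\pat\,d\mu\Big\}+\operatorname{err}_z(\pat),
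\]
where $\sum_\pat|\operatorname{err}_z(\pat)|\le ne^{-D}$ and
\[
\Lambda_*(\pat)=\nu(\pat)\Big\{he^{-b_0}F_\pat(b_0,0)+\int e^{1-b}F_\pat(b,0)\,d|\mu'|\Big\}
\]
does not depend on $z$. The middle term of $\Lambda_z$ vanishes for patterns of length at most $D$. Over longer patterns, its absolute values sum to at most
\[
\sum_{k>D}\frac{2hb_0^k+h|\mu|(\mathcal Q)}{k!}\le\frac{3n}{D!}\le3ne^{-D}.
\]
Thus $\sum_\pat|\Lambda_z-\Lambda_*|\le4ne^{-D}\le1/n$.

The total variation distance between two Poisson processes is at most the $L_1$ distance between their intensities. At a cost of $1/n\le0.002$ in error probability, we may therefore replace the patterns with ones that are independent of $z$ given the types. Only the outcomes are then informative. The expected number of labelled groups of type $u_N$ is at most $N/T$, so the divergence between the two values of $z_{u_N}$ is at most $2\eta^2N/T\le2/72^2$. Every guess errs with probability at least $0.4$, and the Bayes risk is $\gtrsim a^2w^2$. This proves the second term.

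\subsection{Proof of Lemma~\ref{lem:blocks}}

Take any prior for the problem with $K$ cells, and place independent draws from it on $k$ disjoint blocks of cells. Let each group choose a block uniformly and then a distribution from that block's population. The resulting population is $2k$-overlapping. Given the block memberships, the data outside the new group's block are independent of everything inside it. By Markov's inequality, with probability at least $1/2$ that block contains at most $2N/k$ labelled groups. For a fixed prior, the Bayes risk is nonincreasing in the number of labelled groups, and the lemma follows.

\section{Proof of Theorem~\ref{thm:bounded}}

Use the prior from the third part of Section~\ref{sec:balanced}, with $h=K/2$, $a=1$ and $\delta=1/3$. Then $z_Nf_\psi(G_N)=1/3$. For either predictor $\widehat f$ in the theorem, averaging over the new group gives
\[
\E(z_N\widehat f\,)=\frac1{6h}\,\E\sum_x\sigma_x\{\widehat\psi(x,1)-\widehat\psi(x,-1)\}.
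\]
The outcomes do not depend on $\sigma$. Hence, given the labelled data, $\sigma_x$ is still a uniform sign for every pair that contains no labelled individual. At most $NM$ pairs remain, so $\E(z_N\widehat f\,)\le BNM/(3h)\le1/6$. Consequently, for some value of $\sigma$, both predictors satisfy $\E[z_N\{f_\psi(G_N)-\widehat f\}\mid\sigma]\ge1/6$. The Cauchy--Schwarz inequality completes the proof.

\section{Proof of Theorem~\ref{thm:holder}}

Constants may now depend on $(\alpha,d,S)$, and on $\Gamma$ in part (b), where the marginals are $\Gamma^2$-overlapping. Put $s=\alpha/d$ and
\[
K_*=(\kappa N)^{1/(2s+2)},\qquad K_\circ=(N^2M/\kappa)^{1/(2s+1)}.
\]
Let $K_\dagger=\min(NM^{3/2},K_\circ)$ in part (a) and $K_\dagger=NM^2$ in part (b). Then
\[
\epsilon_1^2=\frac{\log P}N+\frac1M+\frac{K_*}N,\qquad
\epsilon_2^2\asymp K_\dagger^{-2s},\qquad\kappa\lesssim K_*.
\]
There is an integer $C_0$ such that $1/M$ and $K_\dagger^{-2s}$ are at most $N^{-2}$ whenever $M\ge N^{C_0}$.

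\subsection{The Upper Bound}

By discarding individuals we may assume $M\le N^{C_0}$, so that $L\asymp\log N$. We first suppose that the index sets are known.

\paragraph{Reduction to Tables}
Fix a component $\psi_v$. Let $\psi_v^{(j)}$ equal, on each dyadic cube of side $2^{-j}$, the Taylor polynomial of $\psi_v$ of degree $\ell$ at the cube's center. Put $\psi_v^{(-1)}=0$. Then $\|\psi_v-\psi_v^{(j)}\|_\infty\lesssim2^{-j\alpha}$.

The tensor-product Bernstein polynomials of degree $\ell$ on these cubes form a family of $K_j=(\ell+1)^d2^{jd}$ functions $\varphi_{jx}$. They are nonnegative, sum to one, and each has integral $1/K_j$. By equivalence of norms on polynomials of fixed degree,
\[
\psi_v^{(j)}-\psi_v^{(j-1)}=\sum_{x=1}^{K_j}c_{jx}\varphi_{jx},\qquad\max_x|c_{jx}|\lesssim K_j^{-s}.
\]
Assign an individual with covariates $X$ to cell $x$ with probability $\varphi_{jx}(X_{\bm k_v})$. This produces a $\kappa$-overlapping population on $K_j$ cells. In part (b), its cell probabilities are at most $\Gamma/K_j$. The representer $x\mapsto c_{jx}$ has the same group means as $\psi_v^{(j)}-\psi_v^{(j-1)}$, so Lemma~\ref{lem:exposure} applies with $a\asymp K_j^{-s}$.

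\paragraph{Summing over Resolutions}
Use $\sV_{\rm leaf}$ at the levels with $K_j\le K_*$. Use $\sV_{r_j}$ at the levels with $K_*<K_j\le K_\dagger$, and omit the finer levels. Take $r_j=\lceil K_j^{-s}\sqrt{N\kappa(1+\rho_j)}\rceil$, where $\rho_j=K_j/(NM)$, dropping the factor $1+\rho_j$ in part (b). Let $\sV$ be the sum of these spaces over all levels and components. By Minkowski's inequality, $\mathcal E(\sV)^{1/2}$ is at most the sum of the square roots of the individual errors $\mathcal E_j$.

The coarse levels contribute $\lesssim M^{-1/2}$ to this sum and $\lesssim K_*$ to the dimension. The omitted levels contribute $\lesssim K_\dagger^{-s}$ to the sum. At each of the $O(L)$ middle levels, Lemma~\ref{lem:exposure} gives
\[
\mathcal E_j+\frac{r_j}N\lesssim K_j^{-s}\sqrt{\frac\kappa N}
+L^2\bigg\{\frac1N+\frac{K_j^{-2s}}M+\frac{K_j^{1/2-2s}}{\sqrt{NM^2}}
+\frac{K_j^{1-2s}}{NM^{3/2}}+\sqrt{\frac{\kappa K_j^{1-2s}}{N^2M}}\bigg\},
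\]
where the last two terms are absent in part (b).

The term outside the braces decays geometrically from $K_*^{-s}\sqrt{\kappa/N}=K_*/N$. The last three terms in the braces are monotone in $K_j$. We bound them by their values at the endpoints of $[1,NM^2]$, $[1,NM^{3/2}]$ and $[1,K_\circ]$ respectively. At the right endpoints they are at most $K_\dagger^{-2s}$. At the left endpoints they equal $N^{-1/2}M^{-1}$, $N^{-1}M^{-3/2}$ and $\sqrt\kappa\,N^{-1}M^{-1/2}$. Since $K_j>K_*\ge N^{1/(2s+2)}$ and $\kappa\lesssim K_*$, there is a $c>0$ for which the expression in braces is
\[
\lesssim K_\dagger^{-2s}+N^{-c}\Big(\frac1M+\frac{K_*}N\Big).
\]
Summing square roots over $O(L)$ levels and squaring costs a further factor $L^2$. As $L^4N^{-c}\lesssim1$, Lemma~\ref{lem:predict} bounds the risk by a multiple of
\begin{equation}
\label{eq:known}
\frac1M+\frac{K_*}N+L^4K_\dagger^{-2s}.
\end{equation}

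\paragraph{Selecting the Index Sets}
Use $\lfloor N/2\rfloor$ labelled groups for training and the remaining $n'\asymp N$ for validation. Each of the $J\le P^{dS}$ choices of index sets defines a rule for predicting a group. The rule adjoins that group to the training groups, applies the construction above, and truncates the result to $[-1,1]$. Halving $N$ affects only constants, so the correct choice has risk bounded by a multiple of \eqref{eq:known}. We select the rule $\widehat k$ with the smallest squared error on the validation groups.

Condition on the training groups and their auxiliary variables. Let $R_k$ be the conditional risk of rule $k$, and let $\delta_{ki}\in[-2,2]$ be its error in predicting $f_\psi(G_i)$. The selected rule minimizes $V_k=\sum_i(\delta_{ki}^2-2\varepsilon_i\delta_{ki})$, where the sum is over validation groups. The summands are i.i.d., and
\[
\E e^{-(\delta_{ki}^2-2\varepsilon_i\delta_{ki})/4}=\E e^{-\delta_{ki}^2/8}\le e^{-R_k/16}.
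\]
Jensen's inequality therefore gives $\E\max_k(n'R_k/16-V_k/4)\le\log J$. Since $\E V_{\widehat k}\le n'\min_kR_k$, we obtain
\[
\E R_{\widehat k}\le4\min_kR_k+\frac{16\log J}{n'}.
\]
Averaging over the training groups proves the upper bound.

\subsection{The Lower Bound}

\paragraph{Embedding a Table}
Given $K$, divide the first $d$ coordinates into $\lceil K^{1/d}\rceil^d$ equal cubes. Identify each cell with the uniform distribution on one cube, and let the other coordinates be independent and uniform. On each cube, let $\psi$ be a smooth bump, supported in the interior, whose average is the value of the representer on that cell. If these values are at most $a_K=cK^{-s}$ in absolute value, for a small $c$, then $\psi$ belongs to our class. The cube containing an individual is a sufficient statistic, and overlap passes to marginals. In part (a) we therefore have
\[
\Risk\ge\Bayes(N,K,\kappa,a_K)\qquad\text{for every }K.
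\]
If $K$ is the $d$th power of an even integer, the populations of Lemma~\ref{lem:balanced} become populations with densities in $[2/3,4/3]$. These are admissible in part (b).

\paragraph{The Terms Not Requiring Masks}
Lemma~\ref{lem:balanced} with $K=2^d$ gives $\Risk\gtrsim1/M$ in both parts. In part (b), the same lemma gives $K_*/N$ on taking $K\asymp K_*$, and $(NM^2)^{-2s}$ on taking $K\asymp NM^2$. In part (a), inequality \eqref{eq:lbA} with $h=\lceil K_*/k\rceil$ gives
\[
\Risk\gtrsim\min\{\kappa K_*^{-2s-1},K_*/N\}=K_*/N.
\]

\paragraph{The Remaining Terms of Part (a)}
We have $K_\dagger\ge N^{1/(2s+1)}$. If $M<2L$, then $M\lesssim\log N$, and so $K_\dagger^{-2s}\lesssim1/M$. If $M>N^{C_0}$, then $K_\dagger^{-2s}\le K_*/N$. We may therefore assume that $M\ge2L$ and $L\asymp\log N$.

Lemma~\ref{lem:masked} with $h=\lceil NM^{3/2}\rceil$ gives $\Risk\gtrsim(NM^{3/2})^{-2s}$. Next take $K=\lceil K_\circ\rceil$. For this choice, $a_K^2\asymp K_\circ^{-2s}\asymp\kappa\rho/N$. If $\rho<60$, this quantity is $\lesssim\kappa/N\lesssim K_*/N$. Otherwise, \eqref{eq:lbB} with $T=\lceil\rho\rceil$ gives $\Risk\gtrsim L^{-9}K_\circ^{-2s}$.

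\paragraph{The Cost of Variable Selection}
We may assume $P\ge3$, since otherwise $(\log P)/N\lesssim K_*/N$. Give each group independent uniform signs $z_1,\ldots,z_P$. Within a group, let the coordinates be independent, with coordinate $p$ having density $1+z_p\operatorname{sign}(x_p-1/2)/(4d)$. Every $d$-variate marginal density lies in $[3/4,4/3]$, and the pooled distribution is uniform. The population is thus admissible in both parts.

For small $a$, the representers $a(x_p-1/2)$, $p\le P$, belong to our class. Their functionals are $\eta z_p$, where $\eta=a/(16d)$. Reveal all of the $G_i$'s, so that prediction becomes estimation of the functional in $L_2(\sG)$. The $P$ candidates are at squared distance $2\eta^2$ from each other, and their pairwise divergences are at most $N\eta^2$. Fano's inequality \citep[Chapter~2]{tsybakov2009}, with $a^2=c(\log P)/N$ for a small $c$, gives $\Risk\gtrsim(\log P)/N$. This completes the proof.

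\end{document}
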